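# Optimal Error of Private Synthetic Data under Bounded Treewidth and Excluded Minors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the structure of a query family's incidence graph can reduce the error of differentially private synthetic data. Consider $n$ records with $d$ binary features, let $\varepsilon\le1$ and $0\le\delta\le n^{-1.01}$, and put $\sigma=\sqrt{d\min\{d,\ln(1/\delta)\}}/\varepsilon$. For families of treewidth $w$, Ghazi et al. (2026) obtained error $d^{O(w)}\sigma/n$. We show that for $w\le d/2$ and $n\ge\sigma$ the optimal worst-case error is $\Theta(\min\{1,2^w\sigma/n\})$. More generally, we find it up to absolute constants for every bound $k\ge d$ on the number of queries.

For incidence graphs with no $K_t$ minor, we find the optimal error up to a factor $2^{o(t)}$, provided $d\ge1800t$, $k\ge3^td$ and $n\ge3^t\sigma$. Its dependence on $t$ moves from $3^{t/3}$ to $2^t$ as $k$ grows. All bounds are information-theoretic.

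## 1 Introduction

A differentially private (DP) synthetic dataset should approximately preserve the answers to a given family $\mathcal F$ of counting queries on $\{0,1\}^d$. Ghazi, Guzmán, Kamath, Knop, Kumar and Manurangsi (2026) proposed to measure the complexity of $\mathcal F$ by the treewidth $w$ of its incidence graph, which joins each query to the features it depends on. Although their main concern was running time, they also showed that small treewidth improves accuracy. Their error bounds are
$$\frac{(6d)^{2w+1}}{n\varepsilon}\ \text{ for pure DP},\qquad \frac{2^{2w}\sqrt{(3d)^{2w+1}\ln(1/\delta)}}{n\varepsilon}\ \text{ for approximate DP}.$$

They noted two obstacles to improvement. One-way marginals force a polynomial dependence on $d$, and the family of all Boolean functions forces an exponential dependence on $w$. This leaves the joint dependence open. It also leaves open when treewidth helps at all, and whether a weaker structural assumption would help as much.

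### 1.1 Contributions

Throughout, $n\ge3$, $0<\varepsilon\le1$ and $0\le\delta\le n^{-1.01}$. We treat pure and approximate DP together by writing
$$\Lambda=\min\{d,\ln(1/\delta)\},\qquad \sigma=\sqrt{d\Lambda}/\varepsilon .$$

- *Bounded treewidth.* For $1\le w\le d/2$, $k\ge d$ and $n\ge\sigma$, the optimal error for the worst family of $k$ queries and treewidth $w$ is
$$\Theta\Big(\frac\sigma n\sqrt{m\cdot\min\big\{m,\ \ln\tfrac{ek}{dm}\big\}}\Big),\qquad m=\min\Big\{2^w,\frac kd,\frac n\sigma\Big\}$$
(Theorem 8). With unrestricted $k$ and $n\ge2^w\sigma$, this is $2^wd/(n\varepsilon)$ for pure DP and $2^w\sqrt{d\ln(1/\delta)}/(n\varepsilon)$ for $\delta\ge e^{-d}$.

- *When treewidth does not help.* In the same range, once $2^w\ge\min\{k/d,n/\sigma\}$, families of treewidth $w$ are as hard as arbitrary families, up to a constant factor (Corollary 11).

- *Excluded minors.* Graphs of treewidth $t-2$ have no $K_t$ minor. For this larger class we determine the error up to a factor $2^{o(t)}$, when $d\ge1800t$, $k\ge3^td$ and $n\ge3^t\sigma$ (Theorem 12). The table shows the two ends of the range, in units of $\sigma/n$. The two classes differ by an exponential factor whenever $\ln(k/d)\le2^{(1-\Omega(1))t}$.

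| $L=\ln(k/d)$ | treewidth $t-2$ | no $K_t$ minor |
|---|---|---|
| $L\le2^{0.61t}$ | $2^{t/2}\sqrt L$ | $3^{t/3+o(t)}\sqrt L$ |
| $L\ge2^t$ | $2^t$ | $2^{t+o(t)}$ |

The lower bounds hold for computationally unbounded algorithms, including those that output only numerical answers. We make no claim about the running time of the matching algorithms.

### 1.2 Related Work

To our knowledge, the bounds of Ghazi et al. (2026) are the only earlier error bounds in terms of incidence treewidth.

For unstructured families, upper bounds are due to Hardt and Rothblum (2010), Hardt and Talwar (2010), Steinke and Ullman (2016), Ghazi, Kumar and Manurangsi (2021), and Dagan and Kur (2022), among others. Fitzsimons (2026) proved the square-root rate for pure DP, and Zou (2026) attained it in time polynomial in the domain size. Where treewidth plays no role, Theorem 8 agrees with the known rates up to logarithmic factors. We include proofs for those regimes so that the theorem has no gaps at their boundaries.

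Our lower bounds combine fingerprinting with reconstruction. This method is due to Bun, Ullman and Vadhan (2014) and was sharpened by Lyu and Talwar (2024). Section 3 gives the form of it that we need; the new work lies in choosing hard families that meet the structural constraints and match the upper bounds. Euclidean sections were used for reconstruction by De (2012), and the fat-shattering dimension by Roth (2010).

Our algorithm measures Fourier coefficients, as in Barak et al. (2007). It then corrects large errors in phases, following the plan of Steinke and Ullman (2016) and Ghazi, Kumar and Manurangsi (2021), with a different update and analysis. For pure DP we use the likelihood envelope of Fitzsimons (2026), replacing his Maurey argument by a regret bound.

The combinatorial bound in Section 6 extends the theorem of Fox and Wei (2017) that a $d$-vertex graph with no $K_t$ minor has at most $3^{2t/3+o(t)}d$ cliques. We follow their reduction to dense graphs. Wood (2007) showed that complements of matchings have this many cliques.

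## 2 Preliminaries

**Queries and error.** Let $\mathcal D=\{0,1\}^d$. For $X\in\mathcal D^n$ and a query $f:\mathcal D\to\{0,1\}$, let $f(X)$ be the average of $f$ over $X$. Two datasets are neighbors if they differ in one record. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P[\mathcal A(X)\in E]\le e^\varepsilon\mathbb P[\mathcal A(X')\in E]+\delta$ for all neighbors $X,X'$ and all events $E$. Define
$$\operatorname{opt}(\mathcal F)=\inf_{\mathcal A}\ \max_{X\in\mathcal D^n}\ \mathbb E\max_{f\in\mathcal F}|f(X)-f(\mathcal A(X))|,$$
where $\mathcal A$ ranges over $(\varepsilon,\delta)$-DP algorithms that output a dataset. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. Note that $\Lambda\ge1$.

We identify $X$ with its vector $h\in\mathbb R^{\mathcal D}$ of multiplicities, so neighbors are at $\ell_1$-distance at most 2. The *count error* of $y\in\mathbb R^{\mathcal F}$ is $\max_f|y_f-\langle f,h\rangle|$. If a DP algorithm has expected count error at most $E$, then $\operatorname{opt}(\mathcal F)\le2E/n$: output the dataset in $\mathcal D^n$ whose counts are closest to $y$.

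**Incidence graphs.** The *scope* of $f$ is the set of features on which it depends. The bipartite *incidence graph* $G(\mathcal F)$ joins each query to its scope. We write $\alpha_{\rm tw}(w,k)$ for the supremum of $\operatorname{opt}(\mathcal F)$ over families of at most $k$ queries for which $G(\mathcal F)$ has treewidth at most $w$. We define $\alpha_{\rm minor}(t,k)$ likewise, for incidence graphs with no $K_t$ minor.

A graph is *$s$-degenerate* if its vertices can be ordered so that each has at most $s$ later neighbors. Treewidth does not increase under taking minors, and graphs of treewidth $w$ are $w$-degenerate. Graphs with no $K_t$ minor are $O(t\sqrt{\log t})$-degenerate (Kostochka, 1984; Thomason, 1984). We count the empty set as a clique.

With $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$, every query has an expansion $f=\sum_S\hat f(S)\chi_S$ over subsets of its scope, and $\sum_S\hat f(S)^2\le1$.

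**Standard tools.** By group privacy, an $(\varepsilon,\delta)$-DP algorithm satisfies the DP inequality with parameters $(g\varepsilon,ge^{g\varepsilon}\delta)$ for datasets that differ in $g$ records. An adaptive composition of $\varepsilon_i$-DP steps with $V=\sum_i\varepsilon_i^2$ is $(V/2+\sqrt{2V\ln(1/\delta)},\delta)$-DP (Bun and Steinke, 2016). We also use the regret bound for exponential weights (see Cesa-Bianchi and Lugosi, 2006).

**Lemma 1.** *Fix $c_1,\dots,c_R>0$. There is a rule that computes a distribution $\mu_i$ on $[N]$ from $g_1,\dots,g_{i-1}\in\mathbb R^N$ with the following guarantee. If $\|g_i\|_\infty\le c_i$ for all $i$, then every distribution $\mu$ satisfies*
$$\textstyle\sum_i\langle g_i,\mu-\mu_i\rangle\le\sqrt{2\ln N\sum_ic_i^2}.$$

## 3 Lower Bounds Based on Fingerprinting

Write $\sigma_D=\sqrt{D\min\{D,\ln(1/\delta)\}}/\varepsilon$. For $D\le d$ we have $(D/d)\sigma\le\sigma_D\le\sigma$.

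We start with a distributional form of the lower bound of Steinke and Ullman (2016) for one-way marginals. The proof uses the fingerprinting identity of Bun, Steinke and Ullman (2017).

**Lemma 2.** *Let $D\ge900$ and $n\ge\sigma_D$. There are an integer $s$ with $\sigma_D/3600\le s\le\sigma_D/30$ and a random $Y\in(\{0,1\}^D)^s$ such that every $(\varepsilon,\delta)$-DP algorithm $\mathcal A$ satisfies*
$$\textstyle\mathbb E\,\|\mathcal A(Y)-\sum_lY_l\|_1\ge sD/12 .$$

*Proof.* Put
$$\lambda=\max\Big\{1,\frac{\min\{D,\ln(1/\delta)\}}{900}\Big\},\qquad g=\Big\lfloor\frac\lambda\varepsilon\Big\rfloor,\qquad r=\Big\lfloor\frac{\sqrt{D/\lambda}}{30}\Big\rfloor,\qquad s=rg.$$
Then $g,r\ge1$, and $s$ lies in the stated range.

Encode bits as signs. Draw $p$ uniformly from $[-1,1]^D$. Then draw independent rows $y_1,\dots,y_r\in\{\pm1\}^D$, each with independent coordinates and mean $p$. Let $Y$ contain $g$ copies of each row. Rescale and clip the output of $\mathcal A$ to an estimate $\phi\in[-1,1]^D$ of the mean row $\bar y$. If the lemma fails, then $\mathbb E\|\phi-\bar y\|_1<D/6$.

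Let $G_j(p_j)=\mathbb E[\phi_j\mid p_j]$. Differentiating the law of column $j$ gives $\mathbb E[\phi_j\sum_i(y_{ij}-p_j)\mid p_j]=(1-p_j^2)G_j'(p_j)$. Integration by parts yields
$$\mathbb E\Big[\phi_j\sum_i(y_{ij}-p_j)\Big]=2\,\mathbb E[p_j\phi_j]\ge\frac23-2\,\mathbb E|\phi_j-\bar y_j|.$$
Hence the scores $Z_i=\langle\phi,y_i-p\rangle$ satisfy $\sum_i\mathbb EZ_i>D/3$.

If the $g$ copies of $y_i$ are replaced by a fixed row, the output becomes independent of $y_i$ given $p$. Hoeffding's inequality and group privacy therefore give $\mathbb P[Z_i>u]\le e^{\lambda-u^2/(2D)}+ge^\lambda\delta$ for $u>0$. Since $Z_i\le2D$,
$$\mathbb EZ_i\le\sqrt{2D\lambda}+\sqrt{\pi D/2}+2Dge^\lambda\delta\le3\sqrt{D\lambda}+2Dge^\lambda\delta .$$
Finally, $e^\lambda\delta\le e\,\delta^{899/900}\le e/n$ and $s\le n/30$. Thus $\sum_i\mathbb EZ_i\le D/10+2eD/30<D/3$, a contradiction. ∎

The next proposition places many independent copies of this instance in one dataset.

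**Proposition 3.** *Let $D\ge900$, and let $A\in\mathbb R^{b\times a}$ satisfy $\|u\|_1\le\kappa\|Au\|_\infty$ for all $u\in\mathbb R^a$. Let $x(\tau,y)\in\mathcal D$ be records indexed by $\tau\in[a]$ and $y\in\{0,1\}^D$. Suppose that for each $i\in[b]$ and $j\in[D]$ there is a linear combination of queries in $\mathcal F$, with coefficients of $\ell_1$-norm at most 4, whose value at every $x(\tau,y)$ is $A_{i\tau}y_j$. If $n\ge a\sigma_D$, then*
$$\operatorname{opt}(\mathcal F)\gtrsim\frac{a\,\sigma_D}{\kappa\,n}.$$

*Proof.* Draw independent copies $Y^1,\dots,Y^a$ of the instance in Lemma 2. Form a dataset from the records $x(\tau,Y^\tau_l)$, and pad it to size $n$ with copies of $x(1,0)$. Define $v_j\in\mathbb R^a$ by $v_j(\tau)=\sum_lY^\tau_{lj}$.

An output with error $\alpha$ gives vectors $z_j$ with $\|z_j-Av_j\|_\infty\le4n\alpha$. Let $\hat v_j$ minimize $\|z_j-A\hat v_j\|_\infty$. Then $\|\hat v_j-v_j\|_1\le8\kappa n\alpha$.

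For each $\tau$, the vector $(\hat v_j(\tau))_{j\in[D]}$ is an $(\varepsilon,\delta)$-DP function of $Y^\tau$, with the other copies serving as internal randomness. Summing Lemma 2 over $\tau$ gives $asD/12\le8\kappa nD\,\mathbb E\alpha$. ∎

## 4 Algorithm Based on Iterated Correction

In this section queries may take values in $[-U,U]$, where $U\ge1$.

**Definition 4.** A *protocol* generates a transcript $\omega$ in a fixed number of steps. Step $i$ draws $\omega_i$ from a positive density $p_i(\omega_i\mid\omega_{<i};h)$, defined for all $h\in\mathbb R^{\mathcal D}$. As a function of $h$, the logarithm of this density must be concave and $\gamma_i$-Lipschitz in $\ell_1$, with $\gamma_i$ fixed in advance. The *cost* of the protocol is $\sum_i\gamma_i^2$. In an *$r$-perturbed run* on $h$, step $i$ uses $h+v_i$ in place of $h$, where $v_i$ may depend on $\omega_{<i}$ and $\|v_i\|_1\le r$.

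Errors are always measured against the true $h$. Put $\rho=\varepsilon^2/(400\Lambda)$.

**Lemma 5.** *Suppose a protocol of cost at most $\rho$ produces answers with expected count error at most $E_0+E_1r$, for every dataset, every $r\ge0$ and every $r$-perturbed run. Then some $(\varepsilon,\delta)$-DP algorithm has expected count error $O(E_0+E_1/\varepsilon)$.*

*Proof.* Step $i$ is $2\gamma_i$-DP. If $\Lambda=\ln(1/\delta)$, the protocol itself is $(\varepsilon,\delta)$-DP, because $2\rho+\sqrt{8\rho\Lambda}\le\varepsilon$.

Now let $\Lambda=d$, and write $p_h$ for the density of the transcript. Sample $\omega$ with density proportional to the envelope
$$\tilde p_h(\omega)=\max_g\ e^{-\varepsilon\|g-h\|_1/4}\,p_g(\omega),$$
where $g$ ranges over datasets of size $n$. Between neighbors, the envelope and its integral each change by a factor of at most $e^{\varepsilon/2}$. So this algorithm is $\varepsilon$-DP. The integral is at least 1.

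Fix $h$ and $r$. The $\ell_1$-ball of radius $r$ has $2^{d+1}$ vertices. Apply Lemma 1 to these vertices, letting $v_i$ be the mean of $\mu_i$. The gain of a vertex is its inner product with a supergradient at $v_i$ of the concave function $v\mapsto\ln p_i(\omega_i\mid\omega_{<i};h+v)$. Gains are at most $r\gamma_i$ in absolute value, and $v_i$ is determined by $\omega_{<i}$. Hence
$$Q_r(\omega)=\prod_ip_i(\omega_i\mid\omega_{<i};h+v_i)$$
is the density of an $r$-perturbed run. By concavity and Lemma 1, all $\omega$ and all $\|v\|_1\le r$ satisfy
$$\ln p_{h+v}(\omega)-\ln Q_r(\omega)\le r\sqrt{2\rho\ln2^{d+1}}\le\varepsilon r/10 .$$

Sort the datasets $g$ by the integer $j$ for which $4(j-1)/\varepsilon\le\|g-h\|_1<4j/\varepsilon$. This gives $\tilde p_h\le\sum_{j\ge1}e^{1-j/2}Q_{4j/\varepsilon}$ pointwise. The expected count error is therefore at most $\sum_{j\ge1}e^{1-j/2}(E_0+4jE_1/\varepsilon)$. ∎

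Let $\mathcal F$ be a list of $k$ queries, possibly with repetitions, and let $q$ range over the $2k$ signed queries $\pm f$. Extend an answer vector $y$ by $y_{-f}=-y_f$, and put
$$e_q(y)=\langle q,h\rangle-y_q,\qquad \Phi_\beta(y)=\sum_q\exp(\beta e_q(y)),\qquad S_\beta(y)=\frac1\beta\ln\frac{\Phi_\beta(y)}{2k}.$$
Both $\Phi_\beta$ and $S_\beta$ are convex. Moreover $\Phi_\beta\ge2k$, and $S_\beta$ is 1-Lipschitz in $\ell_\infty$.

A *$\beta$-selection* draws $q$ with probability proportional to $\exp(\beta e_q(y))$. It is a protocol step with $\gamma_i=2\beta U$. The next lemma uses selections to turn a bound on $S_\beta$ into a bound on the count error.

**Lemma 6.** *Let $\beta>0$ and $T=8^J\le k$, where $J\ge0$ is an integer. There is a protocol of cost at most $8T\beta^2U^2$, and of cost 0 if $J=0$, with the following guarantee. Started from any $y$, each $r$-perturbed run has expected count error at most*
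$$S_\beta(y)+\frac1\beta\ln\frac{64k}T+2UJr .$$

*Proof.* A phase with parameters $(\beta,T)$ makes $T$ successive $\beta$-selections. After selecting $q$, it increases $y_q$ by $(\ln2)/\beta$ and decreases $y_{-q}$ by the same amount. It returns the average $\bar y$ of the $T$ vectors held at the starts of its steps. The next phase starts from $\bar y$ with parameters $(2\beta,T/8)$. We run $J$ phases. The first costs $4T\beta^2U^2$, and each later one costs half as much as its predecessor.

Consider one step. Write $u_q=\exp(\beta e_q(y))$ and $\Phi=\sum_qu_q$, and note that $u_qu_{-q}=1$. In a perturbed run, $q$ is selected with probability within a factor $K=e^{2\beta Ur}$ of $u_q/\Phi$. The new potential is $\Phi'=\Phi-u_q/2+u_{-q}$, which lies in $[\Phi/2,2\Phi]$. Therefore
$$\Phi'^2-\Phi^2\le3\Phi u_{-q}-\tfrac34\Phi u_q,\qquad\text{and so}\qquad \mathbb E[\Phi'^2-\Phi^2]\le6Kk-\frac3{4K}\Phi_{2\beta}(y).$$

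Let $\Phi_0$ be the potential at the start of the phase. Sum over the $T$ steps, and use convexity together with $\Phi_0^2\ge4k^2\ge4kT$:
$$\mathbb E\,\Phi_{2\beta}(\bar y)\le\frac{4K\Phi_0^2}{3T}+8K^2k\le\frac{4K^2\Phi_0^2}T .$$
By Jensen's inequality,
$$\mathbb E\Big[\frac1{2\beta}\ln\frac{\Phi_{2\beta}(\bar y)}{T/8}\Big]\le\frac1\beta\ln\frac{\Phi_0}T+\frac{\ln32}{2\beta}+2Ur .$$

Now track the quantity $\beta^{-1}\ln(\Phi_\beta/T)$, evaluated at the current parameters. It starts at $S_\beta(y)+\beta^{-1}\ln(2k/T)$. Over all phases its expectation grows by at most $(\ln32)/\beta+2UJr$. At the end $T=1$, so it bounds $\max_qe_q$, which is the count error. ∎

Say that $\mathcal F$ is *$N$-spanned* if there is a set $\mathcal G$ of at most $N$ functions $\mathcal D\to[-1,1]$ such that every $f\in\mathcal F$ can be written as $\sum_{g\in\mathcal G}c_{fg}\,g$ with $\sum_gc_{fg}^2\le1$.

**Proposition 7.** *Let $1\le L\le M$ and $|\mathcal F|\,U^2\le dMe^L$. Suppose that (a) $\mathcal F$ is $dM$-spanned, or (b) $U=1$ and $n\le\sigma M$. Then some $(\varepsilon,\delta)$-DP algorithm has expected count error $O(\sigma\sqrt{ML})$.*

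*Proof.* Put $\beta^2=\rho L/(16dM)$, so that $1/\beta=80\sigma\sqrt{M/L}$. Let $T=8^J$ be the largest power of 8 not exceeding $\max\{1,dM/(LU^2)\}$. Repeat queries if necessary so that $k=\max\{|\mathcal F|,T\}$.

The protocol of Lemma 6 then costs at most $\rho/2$. Also $k/T\le8Le^L$ and $UJ\le\sqrt{dM}$. By Lemmas 5 and 6, and since $\sqrt d/\varepsilon\le\sigma$, it suffices to give an initial protocol of cost at most $\rho/2$ whose $r$-perturbed runs satisfy
$$\mathbb E\,S_\beta(y)\lesssim\sigma\sqrt{ML}+r\sqrt{dM}.\tag{1}$$

*Case (a).* Let $R=\lceil M\rceil$ and $\gamma^2=\rho/(2d)$. For each $g\in\mathcal G$, release $\langle g,h\rangle/R+\operatorname{Lap}(1/\gamma)$ independently $R$ times, and let $z_g$ be the sum of these values. The cost is $|\mathcal G|\gamma^2/R\le\rho/2$.

Set $y_f=\sum_gc_{fg}z_g$. Perturbations move each $z_g$ by at most $r$, and hence each $y_f$ by at most $r\sqrt{dM}$. The remaining error $\xi_f$ is a linear combination of independent Laplace variables. We have $\mathbb Ee^{\theta\operatorname{Lap}(1/\gamma)}\le e^{2\theta^2/\gamma^2}$ for $\theta^2\le\gamma^2/2$, and $\beta^2/\gamma^2=L/(8M)\le1/8$. Thus
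$$\mathbb Ee^{\pm\beta\xi_f}\le e^{2R\beta^2/\gamma^2}\le e^{L/2}.$$
Jensen's inequality gives $\mathbb ES_\beta(y)\le L/(2\beta)+r\sqrt{dM}$, which proves (1).

*Case (b).* We use private multiplicative weights for $R=\lceil dM/L\rceil$ rounds. In round $i$, set $y^i_f=n\langle f,\mu_i\rangle$ and draw $q_i$ by a $\beta$-selection. Here $\mu_i$ is the distribution on $\mathcal D$ that Lemma 1 computes from the gains $q_1,\dots,q_{i-1}$. The cost is $4R\beta^2\le\rho/2$, and Lemma 1 gives $\sum_ie_{q_i}(y^i)\le n\sqrt{2dR}$.

An unperturbed selection with entropy $\mathrm{Ent}\le\ln(2k)$ satisfies $\mathbb Ee_q=(\ln\Phi_\beta-\mathrm{Ent})/\beta\ge S_\beta$. A perturbation changes each $e_q$ by at most $r$, so conditionally on the past, $\mathbb Ee_{q_i}(y^i)\ge S_\beta(y^i)-2r$. By convexity, the average $y$ of the $y^i$ satisfies
$$\mathbb ES_\beta(y)\le n\sqrt{2d/R}+2r\le\sigma\sqrt{2ML}+2r.\qquad∎$$

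## 5 Optimal Error for Bounded Treewidth Query Families

**Theorem 8.** *Let $1\le w\le d/2$, $k\ge d$ and $n\ge\max\{3,\sigma\}$, with $\varepsilon\le1$ and $0\le\delta\le n^{-1.01}$. Put*
$$m=\min\{2^w,\ k/d,\ n/\sigma\},\qquad L=\min\{m,\ \ln(ek/(dm))\}.$$
*Then $\alpha_{\rm tw}(w,k)=\Theta(\sigma\sqrt{mL}/n)$, with absolute constants.*

The lower bound needs a matrix for Proposition 3. We obtain it from the standard random embedding of $\ell_2$ into $\ell_1$.

**Lemma 9.** *For all integers $p,\ell\ge1$ there is a sign matrix $A$ with $64p2^\ell$ rows and $p\ell$ columns such that $\|u\|_1\le4\sqrt p\,\|Au\|_\infty$ for all $u$.*

*Proof.* Draw $N=64p$ independent uniform vectors $\xi_i\in\{\pm1\}^p$. For unit vectors $v$, Khintchine's inequality gives $\mathbb E|\langle\xi_1,v\rangle|\ge1/2$. Let $\zeta_i$ be independent random signs. Symmetrization and contraction (Ledoux and Talagrand, 1991) give
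$$\mathbb E\sup_{\|v\|_2=1}\Big(\mathbb E|\langle\xi_1,v\rangle|-\frac1N\sum_i|\langle\xi_i,v\rangle|\Big)\le\frac2N\,\mathbb E\Big\|\sum_i\zeta_i\xi_i\Big\|_2\le2\sqrt{\frac pN}=\frac14 .$$
So we can fix the $\xi_i$ so that $N^{-1}\sum_i|\langle\xi_i,v\rangle|\ge\|v\|_2/4$ for all $v$.

Let the rows of $A$ be $(s_1\xi_i,\dots,s_\ell\xi_i)$, for $i\in[N]$ and $s\in\{\pm1\}^\ell$. For $u=(u_1,\dots,u_\ell)$ with each $u_l\in\mathbb R^p$,
$$\|Au\|_\infty=\max_i\sum_l|\langle\xi_i,u_l\rangle|\ge\frac14\sum_l\|u_l\|_2\ge\frac{\|u\|_1}{4\sqrt p}.\qquad∎$$

The upper bound uses a reduction familiar from kernelization (see, e.g., Gajarský et al., 2017).

**Lemma 10.** *For every $\mathcal F$ there is a graph $H$ on $[d]$ that is a minor of $G(\mathcal F)$, such that the scope of every query is a clique of $H$, apart from at most $|E(H)|$ exceptional queries.*

*Proof.* Start with no edges and scan the queries. If a scope contains two nonadjacent features, join one such pair and call the query exceptional. The edges of $H$ correspond to internally disjoint paths of length two in $G(\mathcal F)$. ∎

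*Proof of Theorem 8.* **Upper bound.** We apply Proposition 7 with $U=1$, in three cases.

- If $m=k/d$, then $L=1$ and $\mathcal F$ is $dm$-spanned by itself. Use (a) with $M=m$.
- If $m=n/\sigma$, then either $L=m$ and the claimed error is $O(1)$, or $k\le dme^L$ and (b) applies with $M=m$.
- If $m=2^w$, take $H$ from Lemma 10. It is $w$-degenerate, so there are at most $wd$ exceptional queries. Every other scope lies in one of $d$ sets of size at most $w+1$, each consisting of a vertex and its later neighbors. The exceptional queries and the characters supported in these sets show that $\mathcal F$ is $3dm$-spanned. The number of distinct queries is at most $\min\{k,d(4^m+w)\}\le dme^{2L}$. Use (a) with $3m$ and $2L$ in place of $M$ and $L$.

**Lower bound.** Suppose first that $d\ge1800$ and $m\ge512$. Put $D=\lceil d/2\rceil$, so that $\sigma_D\ge\sigma/2$, and let
$$\ell=\lceil L/512\rceil,\qquad p=\lfloor m/(256\ell)\rfloor .$$
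Then $\ell\le L$ and $p\ge1$. Take $A$ from Lemma 9. It has $a=p\ell\le m/256$ columns, so $a\le2^{w-1}$ and $a\sigma_D\le n$.

The record $x(\tau,y)$ stores $\tau$ in a set $Z$ of $w-1$ features, stores $y$ in $D$ further features, and is zero elsewhere. For each row $i$ and each $j\in[D]$, include the two queries
$$f_{ij}^\pm=y_j\cdot\mathbf 1[A_{i\tau}=\pm1],$$
set to zero when the features in $Z$ encode no $\tau$. Their difference is $A_{i\tau}y_j$.

The bags $Z\cup\{y_j,f_{ij}^{+}\}$ and $Z\cup\{y_j,f_{ij}^{-}\}$, listed in order of $j$, form a path decomposition of width $w$; unused features get bags of their own. Since $2^\ell\le2e^{L-1}\le2k/(dm)$, the number of queries is at most $128Dp2^\ell\le k$. Proposition 3 gives error
$$\gtrsim\frac{p\ell}{\sqrt p}\cdot\frac\sigma n\gtrsim\frac\sigma n\sqrt{mL}.$$

If $d\ge1800$ and $m<512$, then $\sqrt{mL}=O(1)$. Apply Proposition 3 to $D$ one-way marginals, with $A=(1)$.

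If $d<1800$, the claim reduces to the usual $\Omega(1/(n\varepsilon))$ bound for a single query. Indeed, by group privacy and $n\ge1/\varepsilon$, two datasets differing in $\lceil1/(10\varepsilon)\rceil$ records satisfy the DP inequality with parameters $(1,1/3)$. Any test that tries to distinguish them therefore errs with constant probability. ∎

**Corollary 11.** *Under the hypotheses of Theorem 8:*

1. *$\sup_k\alpha_{\rm tw}(w,k)=\Theta(\min\{1,2^w\sigma/n\})$.*
2. *If $2^w\ge\min\{k/d,n/\sigma\}$, then every family of $k$ queries, of any treewidth, has $\operatorname{opt}(\mathcal F)\lesssim\alpha_{\rm tw}(w,k)$.*

*Proof.* For the first claim, let $k\to\infty$, so that $L=m$. For the second, note that the first two cases of the upper bound do not use treewidth. ∎

The hard families have pathwidth at most $w$, so both statements also hold with pathwidth in place of treewidth.

## 6 Optimal Error for Query Families Excluding a Minor

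For $1\le p\le2$, define
$$b_p=\max\big\{2,\ (1+2^{1/p})^{2/3}\big\},\qquad \Psi(t,L)=\min_{1\le p\le2}\ b_p^{\,pt/2}\,L^{1-p/2}.$$
Since $b_p\ge2$, we have $\Psi(t,L)\ge\min\{L,2^t\}$. In this section $o(t)$ stands for $O(t^{2/3}\log^{3/2}t)$, uniformly in all other parameters.

**Theorem 12.** *Let $t$ be sufficiently large, $d\ge1800t$, $k\ge3^td$ and $n\ge3^t\sigma$, with $\varepsilon\le1$ and $0\le\delta\le n^{-1.01}$. Put $L=\ln(k/d)$. Then*
$$t^{-O(1)}\,\Psi(t,L)\,\frac\sigma n\ \le\ \alpha_{\rm minor}(t,k)\ \le\ 2^{o(t)}\,\Psi(t,L)\,\frac\sigma n .$$

**Remark 13.** Let $\mathsf H$ be the binary entropy in bits. The Gibbs variational formula gives
$$\max_{0\le\theta\le1}\ \big(\theta+p\,\mathsf H(\theta)\big)=p\log_2(1+2^{1/p}).\tag{2}$$
Taking $\theta=2/3$ shows that $p\log_2b_p\ge\log_2b_1+0.61(p-1)$. Hence $\Psi=3^{t/3}\sqrt L$ for $L\le2^{0.61t}$. Since $b_2=2$, we have $\Psi=2^t$ for $L\ge2^t$.

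For $L=2^{\ell t}$ with $\ell<1$, Theorem 8 gives error $\Theta(\sqrt{2^tL}\,\sigma/n)$ at treewidth $t-2$. In comparison,
$$\frac1t\log_2\frac{\Psi^2}{2^tL}=\min_{1\le p\le2}\big[p(\log_2b_p-1)+(p-1)(1-\ell)\big]>0 .$$
This is the exponential separation stated in the introduction.

### 6.1 Packing Groups of Cliques

Both bounds in Theorem 12 come from one extremal problem. A *group* in a graph $H$ is a set of cliques whose union is a clique. Define
$$W_p(H)=\max\Big(\sum_i|\mathcal P_i|^p\Big)^{1/p},$$
where the maximum is over collections of groups $\mathcal P_i$, no two of which have a member in common. Thus $W_1(H)$ is the number of cliques, and the case $p=1$ of the next lemma is the theorem of Fox and Wei.

**Lemma 14.** *If $H$ has $d$ vertices and no $K_t$ minor, then $W_p(H)^p\le2^{o(t)}\,b_p^{\,pt}\,d$ for all $1\le p\le2$.*

*Proof.* Write $W=W_p$ and $b=b_p$. Split each group according to whether its members contain a given vertex $v$. Minkowski's inequality gives
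$$W(H)\le W(H-v)+W(H[N(v)]).\tag{3}$$

*Step 1. A graph with $N$ vertices and clique number $\omega$ has $W\le b^{(N+\omega)/2}$.* We use induction on $N$. A complete graph has $W=2^N\le b^N$. If some vertex has at least two non-neighbors, then (3) gives
$$W\le(b^{-1/2}+b^{-2})\,b^{(N+\omega)/2},$$
and $b^{-1/2}+b^{-2}<1$.

Otherwise there are nonadjacent vertices $u,v$, each adjacent to all the remaining vertices. The graph $H'=H-u-v$ has clique number $\omega-1$. The members avoiding both $u$ and $v$ contribute at most $W(H')$ to the $\ell_p$-norm. No group involves both $u$ and $v$, so the other members contribute at most $2^{1/p}W(H')$. The claim follows because $1+2^{1/p}\le b^{3/2}$.

*Step 2. Dense graphs.* Put $\Delta=\lceil t^{1/3}\rceil$, and call a graph *dense* if each vertex has at most $\Delta$ non-neighbors. Consider a dense graph with no $K_t$ minor, and fix a maximum clique.

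In the complement, each vertex has at most $\Delta^2$ others within distance two. So we can greedily pair all but at most $\Delta^2+1$ of the vertices outside the clique, with each pair at distance at least three in the complement. Each pair is an edge of the graph, and every other vertex is adjacent to one of its ends.

Contracting the pairs gives a clique minor of order at least $\omega+(N-\omega-\Delta^2-1)/2$. Hence $N+\omega\le2t+\Delta^2$, and Step 1 gives $W\le Q:=b^{t+\Delta^2}$.

*Step 3. Small graphs.* Let $N_0=O(t\sqrt{\log t})$ bound the degeneracy of graphs with no $K_t$ minor. We show by induction that such a graph on $N\le N_0$ vertices has $W\le Q(1+N_0)^{N/\Delta}$.

If the graph is not dense, then $N>\Delta$. Repeatedly delete a vertex with more than $\Delta$ non-neighbors until the graph is dense. Each deleted vertex has at most $N-\Delta$ neighbors, so (3) gives
$$W\le Q+N_0Q(1+N_0)^{N/\Delta-1}\le Q(1+N_0)^{N/\Delta}.$$
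For $N\le N_0$ this is at most $2^{o(t)}b^t$.

*Step 4. General graphs.* Fix a degeneracy order of $H$, and let $H_v$ be the graph induced on the later neighbors of $v$. Split each group according to the first vertex of its members, keeping the empty clique separate. Each group has at most $t$ parts, because its union is a clique. Therefore
$$W(H)^p\le t^{p-1}\Big(1+\sum_vW(H_v)^p\Big),$$
and Step 3 applies to every $H_v$. ∎

### 6.2 Proof of the Upper Bound

Take $H$ from Lemma 10. There are $O(t^2d)$ exceptional queries, and Proposition 7(a) answers them with count error $O(t\sigma)$. Each other query depends on a clique of $H$, and $H$ has at most $2^{O(t)}d$ cliques by Lemma 14.

Let $2^I$ be the largest power of two not exceeding $\min\{L,2^t\}$. For $i=I,I-1,\dots,0$ in turn, choose among the unused cliques a maximal collection of disjoint groups of size exactly $2^i$. Let $\mathcal S_i$ be the set of cliques used at level $i$. These sets partition the cliques of $H$. By Lemma 14,
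$$2^i|\mathcal S_i|\le\min_{1\le p\le2}\ 2^{i(2-p)}W_p(H)^p\le2^{o(t)}\,\Psi^2d.\tag{4}$$

Write each non-exceptional query as $f=\sum_if_i$, where $f_i=\sum_{S\in\mathcal S_i}\hat f(S)\chi_S$. We answer each level through a family $\mathcal F_i$ of real-valued queries.

- Let $\mathcal F_I$ consist of the distinct functions $f_I$. There are at most $\min\{k,\,2^{2^t+O(t)}d\}$ of them.
- Let $i<I$. By maximality at level $i+1$, each clique $B$ contains fewer than $2^{i+1}$ members of $\mathcal S_i$. The Euclidean unit ball of coefficient vectors on these members has a $\frac12$-net of size at most $5^{2^{i+1}}$. Let $\mathcal F_i$ consist of the corresponding combinations of characters, over all $B$. The ball lies in twice the convex hull of the net, so answers to $\mathcal F_i$ give answers to every $f_i$ with at most twice the error.

In both cases $\mathcal F_i$ is $|\mathcal S_i|$-spanned, its members are bounded by $U=2^{t/2}$, and $|\mathcal F_i|\le d\exp(O(t+2^i))$. Apply Proposition 7(a) with parameters $L_i=O(t2^i)$ and $M_i=\max\{L_i,|\mathcal S_i|/d\}$. By (4) and $2^i\le\Psi$, the count error is at most $2^{o(t)}\Psi\sigma$.

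We use Proposition 7 at most $t+2$ times. Dividing $\varepsilon$ and $\delta$ among these uses and adding the errors costs a factor $t^{O(1)}$. ∎

### 6.3 Proof of the Lower Bound

**The graph.** Let $t_1\ge0$ and $t_2\ge t_3\ge0$ be integers with $t_1+3t_2/2\le t-3$. Let $H$ be the complete multipartite graph with $t_1$ parts of size one and $t_2$ parts of size two. Let $\mathcal S$ be the set of cliques that meet exactly $t_3$ parts of size two.

Every maximal clique contains $P=2^{t_1}\binom{t_2}{t_3}$ members of $\mathcal S$, and
$$|\mathcal S|=2^{t_3}P\le2^{t_1}3^{t_2}\le3^{2t/3}.$$
All members of $\mathcal S$ lie in equally many maximal cliques. So, while at least half of $\mathcal S$ is unused, some maximal clique contains at least $P/2$ unused members. We can therefore greedily choose $\nu$ disjoint groups, each of size $q=\lceil\min\{P/2,L/4\}\rceil$, that cover $N=\nu q\ge|\mathcal S|/2$ cliques.

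We claim that $t_1,t_2,t_3$ can be chosen so that
$$Nq\ge t^{-O(1)}\Psi^2.\tag{5}$$
We have $Nq\gtrsim2^{t_3}P\min\{P,L\}$. Up to an additive $O(\log t)$, the binary logarithm of the right side is $\min_{1\le p\le2}F$, where
$$F=t_3+p\big(t_1+t_2\mathsf H(t_3/t_2)\big)+(2-p)\log_2L .$$

The function $F$ is affine in $p$ and concave in $(t_1,t_2,t_3)$. By (2), its maximum over real triples with $t_1+3t_2/2\le t$ is $pt\log_2b_p+(2-p)\log_2L$. The minimax theorem therefore gives a real triple with $\min_pF=\log_2\Psi^2$. Scaling this triple by $1-3/t$ and rounding down changes $F$ by $O(\log t)$. This proves (5).

**The queries.** Let $\Omega=\{0,1\}^{V(H)}$ and $V=2\sqrt{tq}$. For a chosen group $\mathcal P$ and signs $\zeta\in\{\pm1\}^{\mathcal P}$, consider the function $g_{\mathcal P,\zeta}=\sum_{S\in\mathcal P}\zeta_S\chi_S$ on $\Omega$. It depends on a single clique, and so on fewer than $t$ coordinates.

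Call $\zeta$ *flat* if $\|g_{\mathcal P,\zeta}\|_\infty\le V$. By Hoeffding's inequality and a union bound, a random $\zeta$ fails to be flat with probability at most $2^{t+1}e^{-2t}\le1/4$. For flat $\zeta$, expand the positive and negative parts of this integer-valued function in binary:
$$g_{\mathcal P,\zeta}=\sum_{0\le l\le\log_2V}2^l\,(g_l^+-g_l^-).$$
Each $g_l^\pm$ is Boolean and depends only on the same clique.

Take $D=\lfloor d/(2t)\rfloor\ge900$ disjoint blocks of features. Block $j$ holds a string $z_j\in\Omega$ and one further bit $y_j$. Let $\mathcal F$ consist of the queries $y_j\,g_l^\pm(z_j)$, over all $j$, $\mathcal P$, flat $\zeta$ and $l$. Since $e^L\ge3^t$, for large $t$ their number is at most
$$D\cdot\nu2^q\cdot O(t)\le d\cdot e^{2L/3}\,2^{L/4+1}\cdot O(t)\le de^L=k .$$

We check that $G(\mathcal F)$ has no $K_t$ minor. Let $H^+$ be $H$ with one extra vertex adjacent to all others. In any clique minor, the singleton branch sets form a clique. So every clique minor of $H^+$ has order at most
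$$\tfrac12\big(|V(H^+)|+\omega(H^+)\big)=t_1+\tfrac32t_2+1\le t-2 .$$
The graph $G(\mathcal F)$ is a subgraph of one obtained from disjoint copies of $H^+$ by adding vertices whose neighborhoods are cliques of size at most $t-2$. Adding such a vertex cannot create a $K_t$ minor. Its degree is too small for it to be a singleton branch set, and it can be removed from any larger branch set.

**The matrix.** We use Theorem 1 of Mendelson and Vershynin (2003), in the following form. There are absolute constants $c,C>0$ with this property. Let $\mathcal K$ be a class of functions $\Omega\to[-1,1]$ that contains $R$ functions at pairwise distance at least $\eta\in(0,1)$ in $L_2$ of a probability measure. Then there are a set $\Omega'\subseteq\Omega$ with $|\Omega'|\ge\ln R/(C\ln(2/\eta))$ and a function $\psi$ on $\Omega'$ such that, for each $s\in\{\pm1\}^{\Omega'}$, some $\phi_s\in\mathcal K$ satisfies
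$$s_\tau\big(\phi_s(\tau)-\psi(\tau)\big)\ge c\eta\qquad\text{for all }\tau\in\Omega'.$$

Let $\mathcal K$ be the convex hull of the functions $g_{\mathcal P,\zeta}/V$ with $\zeta$ flat. At least $(3/4)^\nu2^N\ge(3/2)^N$ sign vectors on the $N$ chosen cliques are flat on every group. A Hamming ball of radius $N/20$ has at most $2^{0.29N}$ points. So we can choose at least $2^{N/4}$ of these vectors at pairwise distance greater than $N/20$.

Each chosen vector gives a function $(\nu V)^{-1}\sum_S\zeta_S\chi_S\in\mathcal K$. The characters are orthonormal under the uniform measure, so these functions are at pairwise distance at least
$$\eta=\frac{2\sqrt{N/20}}{\nu V}=\frac1{\sqrt{20t\nu}} .$$
Since $\ln(2/\eta)=O(t)$, we obtain a set $\Omega'$ of size $a\gtrsim N/t$.

Let $A$ be the matrix whose rows are the functions $g_{\mathcal P,\zeta}/V$ with $\zeta$ flat, restricted to $\Omega'$. For $u\in\mathbb R^{\Omega'}$ with sign pattern $s$,
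$$\|Au\|_\infty\ge\tfrac12\langle\phi_s-\phi_{-s},u\rangle\ge c\eta\|u\|_1 .$$

**Conclusion.** For $\tau\in\Omega'$ and $y\in\{0,1\}^D$, let $x(\tau,y)$ hold $(\tau,y_j)$ in block $j$ and be zero elsewhere. On these records, the binary expansion expresses $A_{i\tau}y_j$ as a combination of queries with coefficients of $\ell_1$-norm at most 4. Also $a\le|\Omega|\le2^{4t/3}\le3^t$, so $n\ge a\sigma_D$. Proposition 3, the bound $\sigma_D\gtrsim\sigma/t$ and (5) give
$$\operatorname{opt}(\mathcal F)\gtrsim\frac{a\eta\,\sigma_D}n\gtrsim t^{-5/2}\sqrt{Nq}\ \frac\sigma n\ge t^{-O(1)}\,\Psi\,\frac\sigma n .\qquad∎$$
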